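# SHARP LIMITS OF IMPORTANCE SAMPLING WITH McKAY WEIGHTS FOR BINARY CONTINGENCY TABLES

Claude

*Autonomous unpublished manuscript*

We determine how large the margins of a binary table may grow before the importance sampler analyzed by Blanchet [*Ann. Appl. Probab.* **19** (2009) 949–982] ceases to be efficient. Consider tables with $d$ ones, row sums at most $R$ and column sums at most $C$, where $R,C\ge2$ and $RC/d$ is below a small absolute constant. Put $\Lambda=RC^2/d+(RC)^4/d^3$. When $R$ and $C$ divide $d$, we construct margins on which the sampler needs $e^{\Omega(\Lambda)}$ replications as $\Lambda\to\infty$, even if all dead ends are removed. Conversely, its relative second moment is $e^{O(\Lambda)}$ on all margins in the class. Thus strong efficiency holds in the worst case exactly when $RC^2=O(d)$ and $RC=O(d^{3/4})$. Exponential efficiency ends much earlier: if $R$ and $C$ exceed an absolute constant, its worst-case threshold is $RC\asymp\log\log d$. On the other hand, it holds whenever the row sums are bounded and the squared column sums add up to $O(d)$.

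**1. Introduction.** Let $\mu(\mathbf r,\mathbf c)$ be the number of 0–1 matrices with row sums $\mathbf r$ and column sums $\mathbf c$, and let $d$ be the number of ones. Chen et al. (2005) proposed estimating $\mu(\mathbf r,\mathbf c)$ by sequential importance sampling (SIS), drawing one column at a time from a conditional Poisson distribution. Blanchet (2009) derived one of their samplers by inserting the asymptotic formula of McKay (1984) into the zero-variance change-of-measure. He proved that it is strongly efficient if the $r_i$ are bounded, $\max c_j=o(d^{1/2})$ and $\sum c_j^2=O(d)$. He also introduced the stronger notion of exponential efficiency, and established it under the further condition $\max c_j=o(d^{1/4-\delta_0})$ for some $\delta_0>0$. Growing row sums were left for future work.

Our aim is to find where these two guarantees really end. Let $\mathcal M(R,C,d)$ be the class of margins with total $d$, row sums at most $R$ and column sums at most $C$. Throughout, $R,C\geq2$ are integers and

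$$\lambda=\frac{RC}{d},\qquad \Lambda=C\lambda+d\lambda^4=\frac{RC^2}{d}+\frac{(RC)^4}{d^3}.\tag{1}$$

Suppose that $\lambda$ is below a small absolute constant. Theorem 1 bounds the logarithm of the relative second moment by $O(\Lambda)$ on all of $\mathcal M(R,C,d)$. When $R$ and $C$ divide $d$, it gives margins that attain this order. On these margins, as $\Lambda\to\infty$, even $e^{a\Lambda}$ replications underestimate the count by an exponential factor with high probability, for some absolute $a>0$. Three special cases follow.

| Margins | Exact range of worst-case strong efficiency |
|---|---|
| $R$ bounded | $C=O(d^{1/2})$ |
| $R=C$ | $R=O(d^{1/3})$ |
| $C$ bounded | $R=O(d^{3/4})$ |

So the condition on $\sum c_j^2$ is not needed for strong efficiency, and once it is dropped the exponent $1/2$ is the best possible.

Theorem 2 treats exponential efficiency. Blanchet's condition involving $d^{1/4}$ can be deleted, but his assumption of bounded row sums can hardly be relaxed. A bounded number of rows with sums of order $\log\log d$ can destroy exponential efficiency, although all other margins are bounded. More generally, if $R$ and $C$ exceed an absolute constant, the worst-case threshold is $RC\asymp\log\log d$.

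The two terms of (1) have different causes. The first comes from the third column from the end, where the sampler gives too little weight to rows with two ones left. The second comes from a bias of relative size $\lambda^2$ against long rows, repeated over a positive fraction of the columns. For the matching upper bound, the main obstacle is that a second moment is sensitive to rare paths on which some residual row sums are far too large for McKay's approximation. We handle such a row by breaking it into rows of sum one, in the analysis only, and charging the cost to that row alone.

The closest earlier lower bound is that of Bezáková et al. (2012). It concerns the other weights of Chen et al. (2005), namely $s/(n'-s)$ for a row with $s$ ones left in $n'$ columns. It uses one row and one column of linear size, all other margins being 1. The sampler studied here has zero variance on those margins, as (8) below shows; Harrison and Miller (2013) made a similar observation. On the positive side, Blanchet and Stauffer (2013) showed that plain rejection sampling already works under the hypotheses of Blanchet (2009). It requires $\sum r_i(r_i-1)\sum c_j(c_j-1)=O(d^2)$, which excludes square tables with equal, growing margins. A different, edge-by-edge sampler was analyzed by Bayati, Kim and Saberi (2010) for degrees $O(d^{1/4-\delta_0})$, and by Kryven, Versendaal and de Vries (2026) for degrees $O(d^{1/4}/\log d)$. Our lower bounds concern the specific estimator, not the counting problem.

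Our upper bound uses no enumeration formula, and it extends past the range $RC=o(d^{2/3})$ of Greenhill, McKay and Wang (2006). We estimate ratios of counts for neighboring margins, as do Liebenau and Wormald (2023), by switchings in the manner of McKay (1984). The martingale in Lemma 2 adapts that of Pemantle and Peres (2014); see also Adamczak and Polaczyk (2023).

Section 2 describes the sampler, and Section 3 compares it with the optimal change-of-measure. Theorems 1 and 2 are stated and proved in Sections 4 and 5.

**2. The sampler and notions of efficiency.**

*Notational convention.* Margins are positive integers, ordered so that $c_1\ge\dots\ge c_n$. We write $\boldsymbol\rho_k=(c_k,\dots,c_n)$, $D_k=c_k+\dots+c_n$ and $\mathbf s!=\prod_i s_i!$. A set of rows is identified with its indicator vector. A *unit* row or column has sum one. Rows with residual sum zero are ignored. The letters $a$ and $A$ denote positive absolute constants that may change from line to line.

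The *conditional Poisson* (CP) law of size $c$ with positive weights $w_i$ gives a $c$-set $x$ the probability $w(x)/e_c(\mathbf w)$. Here $w(x)=\prod_{i\in x}w_i$ and $e_c$ is the elementary symmetric polynomial. Put

$$g(\boldsymbol\rho)=\frac{\sum_j\rho_j(\rho_j-1)}{(\sum_j\rho_j)^2},\qquad g_k=g(\boldsymbol\rho_{k+1})\quad(k<n),\qquad g_n=0.$$

ALGORITHM 1 [Chen et al. (2005), Blanchet (2009)]. Set $\mathbf S_1=\mathbf r$. For $k=1,\dots,n$, draw column $X_k$ from the CP law $q_k$ of size $c_k$ with weights

$$w_i=S_{k,i}\exp\big(g_k(S_{k,i}-1)\big),\tag{2}$$

and set $\mathbf S_{k+1}=\mathbf S_k-X_k$. If at some step fewer than $c_k$ rows are available, output $L=0$. Otherwise a table $T$ is obtained, and the output is $L=1/Q(T)$, where $Q(T)=\prod_kq_k(X_k)$.

In Blanchet's notation, $g_k=2\gamma$. The *refined* sampler conditions each $q_k$ on the existence of a completion, which the Gale–Ryser criterion decides [see Chen et al. (2005) and Harrison and Miller (2013)]. It has no dead ends.

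Write $\mu=\mu(\mathbf r,\mathbf c)$ and $\bar L=L/\mu$, so that $E\bar L=1$. Along a sequence of margins, the estimator is *strongly efficient* if $E\bar L^2$ is bounded. It is *exponentially efficient* if $Ee^{\theta\bar L}$ is bounded for some $\theta>0$. Let $\pi$ be the uniform law on tables, and let $\mathcal A(P,P')=\sum\sqrt{PP'}$ be the Hellinger affinity. Then

$$E\bar L^2=E_\pi\bar L,\qquad E\bar L^{1/2}=\mathcal A(\pi,Q).\tag{3}$$

Refinement can only increase $Q(T)$ for each table $T$. It therefore suffices to bound $\bar L$ and $E\bar L^2$ from above for Algorithm 1, and $E\bar L^{1/2}$ from above for the refined sampler.

The ordering of the columns gives, for $k<n$,

$$g_k\le c_{k+1}/D_{k+1}\le\min(1,c_k/D_{k+1})\le 2c_k/D_k.\tag{4}$$

Since $c_k=D_k-D_{k+1}$, for $b\ge2$ and nonincreasing $\psi\ge0$ we also have

$$\sum_{k:D_k\ge y}c_kD_k^{-b}\le2y^{1-b},\qquad \sum_{k:D_k\le y}c_k\psi(D_k)\le\int_0^y\psi(z)\,dz.\tag{5}$$

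**3. Comparing the sampler with the optimal change-of-measure.** Consider margins $(\mathbf s,\boldsymbol\rho)$ with total $D$, and give row $i$ a set of $s_i$ labeled tokens. An *assignment* distributes the tokens so that column $j$ receives $\rho_j$ of them. It is *simple* if no two tokens of one row share a column. If $p(\mathbf s,\boldsymbol\rho)$ is the proportion of simple assignments, then

$$\mu(\mathbf s,\boldsymbol\rho)=p(\mathbf s,\boldsymbol\rho)\,\frac{D!}{\mathbf s!\,\boldsymbol\rho!}.\tag{6}$$

For distinct tokens, write $t\sim z$ if they share a column. Let $\beta(t,z)$ be the probability of this in a uniform simple assignment. Put $u_i=s_i-1$, write $u(t)=u_i$ for a token of row $i$, and let $\bar u=\sum_is_iu_i/D$. To *split* row $i$ is to move one of its tokens to a new unit row. The resulting vector is denoted by $\mathbf s^{(i)}$.

The three lemmas of this section are proved at its end.

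LEMMA 1. *Suppose that $\max\rho_j\le K$ and $K\max s_i\le D/10$. Then $p(\mathbf s,\boldsymbol\rho)\ge(4/5)^D$, and the following hold.*

(i) *If $t,t',z$ are distinct and $t',z$ lie in different rows, then*
$$\beta(t,z)\le\beta(t',z)+4(K/D)^2\big(u(t)+u(t')\big).$$

(ii) *If $t,z$ lie in different rows, then $\beta(t,z)\le 2K/D$ and*
$$|\beta(t,z)-g(\boldsymbol\rho)|\le A(K/D)^2\big(1+u(t)+u(z)+\bar u\big).$$

(iii) *If $s_i\geq2$, then $p(\mathbf s,\boldsymbol\rho)/p(\mathbf s^{(i)},\boldsymbol\rho)=1-u_i\beta_i\ge4/5$. Here $\beta_i$ is the value of $\beta$, for the margins $(\mathbf s^{(i)},\boldsymbol\rho)$, at the moved token and a token left in row $i$.*

The logarithmic error in McKay's approximation is
$$f(\mathbf s,\boldsymbol\rho)=\log p(\mathbf s,\boldsymbol\rho)+\tfrac12g(\boldsymbol\rho)\sum_is_i(s_i-1).$$
Under the hypotheses of Lemma 1,

$$f(\mathbf s,\boldsymbol\rho)-f(\mathbf s^{(i)},\boldsymbol\rho)=\log(1-u_i\beta_i)+u_ig(\boldsymbol\rho)=O\big((K/D)^2u_i(u_i+\bar u)\big).\tag{7}$$

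Now consider one step of the sampler. The residual row sums are $\mathbf s$, with total $D$. The next column has sum $c$, and the later columns have sums $\boldsymbol\rho$. Suppose that all these column sums are at most $K$ and that $K\max s_i\le D/20$. Then Lemma 1 applies to $(\mathbf s-x,\boldsymbol\rho)$ for every $c$-set $x$, and the weights (2) satisfy $s_i\le w_i\le2s_i$. Let $q$ be the sampler's law, and let $q^*(x)\propto\mu(\mathbf s-x,\boldsymbol\rho)$ be the optimal law. By (6),

$$q^*(x)=q(x)e^{h(x)}/E_qe^h,\qquad h(x)=f(\mathbf s-x,\boldsymbol\rho).\tag{8}$$

Let $x'$ arise from $x$ by replacing row $i$ with row $j$. Splitting row $j$ of $\mathbf s-x$ and splitting row $i$ of $\mathbf s-x'$ give the same vector. Hence (7) yields

$$|h(x)-h(x')|\le\eta_i+\eta_j,\qquad\eta_i=A(K/D)^2u_i(u_i+\bar u).\tag{9}$$

LEMMA 2. *Let $X$ have a CP law of size $c$.*

(i) *If $s_i\le w_i\le2s_i$, $\sum s_i=D$ and $c\max s_i\le D/2$, then $P(B\subseteq X)\le\prod_{i\in B}(4cs_i/D)$ for every set $B$.*

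(ii) *Suppose that replacing row $i$ with row $j$ always changes a function $h$ by at most $\eta_i+\eta_j$, where $\eta_i\geq0$. If $\theta\geq0$ and $\theta\max\eta_i\le1/4$, then*
$$E\exp\Big(\theta\big(h(X)-Eh(X)\big)-4\theta^2\sum_{i\in X}\eta_i^2\Big)\le1.$$

We shall also use the identity

$$c\,e_c(\mathbf w)=\sum_{|x|=c-1}w(x)\sum_{l\notin x}w_l.\tag{10}$$

LEMMA 3. *Take margins in $\mathcal M(R,C,d)$ with $\lambda\le1/10$, and let $I=\{k:D_k\le d/4\}$. For any set $B$ of cells in the columns $I$,*
$$\pi\big(T_{ik}=1\text{ for all }(i,k)\in B\big)\le\prod_{(i,k)\in B}\frac{2r_ic_k}{d}.$$

PROOF OF LEMMA 1. Assume for now that simple assignments exist. Let $F$ be a set of at most three tokens that contains $z$ but not $t$. Let $\mathcal E$ be an event determined by the columns of the tokens in $F$. In a simple assignment in $\mathcal E$ with $t\sim z$, exchange the columns of $t$ and a token $y\notin F$. We require that the column of $y$ avoid the row of $t$, and that the row of $y$ avoid the column of $t$. There are at least $D-3-2K\max s_i\ge D/2$ choices. The result is simple and lies in $\mathcal E$. It arises in at most $K$ ways, since now $y\sim z$. Thus
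$$P(t\sim z,\mathcal E)\le(2K/D)P(\mathcal E).$$
In particular $\beta\le2K/D$, and two distinct coincidences occur together with probability at most $4(K/D)^2$.

An assignment that is simple for $\mathbf s^{(i)}$ fails to be simple for $\mathbf s$ exactly when the moved token meets one of the other $u_i$ tokens of its former row. These events are disjoint, which proves (iii). Induction from the vector of ones gives $p\ge(4/5)^D$, so simple assignments do exist.

Part (i) holds by symmetry if $t,t'$ are in the same row. Otherwise, exchange their columns. This maps simple assignments with $t\sim z$ injectively to assignments with $t'\sim z$. The image is simple unless $t'$ shared a column with another token of the row of $t$, or vice versa. These are $u(t)+u(t')$ coincidences, all distinct from $t\sim z$, and (i) follows.

For (ii), let $\bar\beta(z)$ be the average of $\beta(t',z)$ over $t'\ne z$. Apply (i) in both directions when $t'$ is outside the row of $z$, and use $\beta\le2K/D$ for the other $u(z)$ terms. This gives
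$$|\beta(t,z)-\bar\beta(z)|\le A(K/D)^2\big(u(t)+u(z)+\bar u\big).$$
Since $\beta$ is symmetric, $|\bar\beta(t)-\bar\beta(z)|$ obeys a bound of the same form. It vanishes when $t,z$ are in one row. Now average over $t$. The average of $\bar\beta$ is $g(\boldsymbol\rho)D/(D-1)=g(\boldsymbol\rho)+O(K/D^2)$, which proves (ii). □

PROOF OF LEMMA 2. Every $c$-set leaves out weight at least $D/2$. For $i\notin B$, replacing $i$ by an unselected row gives
$$\frac D2\,P(B\cup\{i\}\subseteq X)\le\sum_{x\supseteq B\cup\{i\}}\ \sum_{l\notin x}P(x)w_l\le cw_i\,P(B\subseteq X).$$
Part (i) follows by induction.

For (ii) we use the known fact that CP laws with the same weights and consecutive sizes can be coupled so that the smaller set lies in the larger [Efron (1965); see also Borcea, Brändén and Liggett (2009)]. Reveal the indicators $\chi_i=1\{i\in X\}$ in order of nonincreasing $\eta_i$. By the coupling, the $i$th increment of the Doob martingale of $h$ is $\Delta_i(\chi_i-v_i)$. Here $v_i$ is the conditional mean of $\chi_i$, and $\Delta_i$ is predictable with $|\Delta_i|\le2\eta_i$. Put $y=\theta\Delta_i$. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$, the conditional mean of $\exp(y(\chi_i-v_i)-y^2\chi_i)$ is at most $e^{-v_iy}(1+v_iy)\le1$. Iterating proves (ii). □

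PROOF OF LEMMA 3. Take a table with ones on $B$ and at a further cell $(i,k)$ with $k\in I$. At least $3d/4-2RC\ge d/2$ ones $(i',k')$ satisfy $k'\notin I$ and $T_{ik'}=T_{i'k}=0$. Move the two ones to $(i,k')$ and $(i',k)$. The new table still has ones on $B$, and it arises in at most $r_ic_k$ ways. Induction on $|B|$ completes the proof. □

**4. Complexity analysis: strong efficiency.** This section proves our main result.

THEOREM 1. *There are absolute constants $\lambda_0,a,A>0$ such that the following hold for both Algorithm 1 and the refined sampler whenever $R,C\ge2$ and $\lambda\le\lambda_0$.*

(i) *If $R$ and $C$ divide $d$, then some margins in $\mathcal M(R,C,d)$ satisfy $E\bar L^2\ge e^{2a\Lambda}$. For these margins, the mean $\hat\mu_N$ of $N\le e^{a\Lambda}$ replications satisfies*
$$P\big(\hat\mu_N\ge e^{-a\Lambda/2}\mu\big)\le e^{-a\Lambda/4}.$$

(ii) *All margins in $\mathcal M(R,C,d)$ satisfy $E\bar L^2\le e^{A\Lambda}$. Hence $\lceil e^{A\Lambda}\varepsilon^{-2}\delta^{-1}\rceil$ replications give relative error at most $\varepsilon$ with probability at least $1-\delta$.*

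In the proofs, $\lambda_0$ is chosen last and is as small as needed.

4.1. *The lower bound.* In this subsection $Q$ is the law of the refined sampler. We need two elementary facts about affinities.

LEMMA 4. (i) *Suppose that a finite random object is revealed in stages. Suppose that, given the past, the conditional laws of stage $l$ under $P$ and $P'$ have affinity at most $e^{-y_l}$, where $y_l$ depends on the past. With $Y=\sum y_l$, we have $\mathcal A(P,P')^3\le E_Pe^{-Y}$.*

(ii) *Suppose that two outcomes satisfy $P'(o),P'(o')\ge v$ and $P(o)/P'(o)\ge e^\delta P(o')/P'(o')$, where $0<\delta\le1$. Then $\mathcal A(P,P')\le e^{-v\delta^2/50}$.*

PROOF. Summing over the stages in reverse order gives $\sum\sqrt{PP'}e^Y\le1$. Part (i) is Hölder's inequality applied to
$$\sqrt{PP'}=(\sqrt{PP'}e^Y)^{1/3}(Pe^{-Y})^{1/3}(P')^{1/3}.$$
For (ii), use $1-\mathcal A=\frac12\sum P'(\sqrt{P/P'}-1)^2$. At one of the two outcomes, $|\sqrt{P/P'}-1|\ge1-e^{-\delta/4}\ge\delta/5$. □

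The first example is completely regular.

PROPOSITION 1. *If all row sums equal $R$, all column sums equal $C$ and $\lambda\le\lambda_0$, then $\mathcal A(\pi,Q)\le e^{-aC\lambda}$.*

PROOF. Call a row a *$j$-row* if it has $j$ ones in the last three columns. Let $N_j$ be the number of $j$-rows, so that $N_1+2N_2+3N_3=3C$. These numbers are known before column $n-2$ is drawn. Put $j_1=\lfloor C/4\rfloor+1\le C/2$.

Suppose first that $N_2+N_3\le j_1$. A choice of column $n-2$ is feasible exactly when it contains all 3-rows. It then leaves $C-b$ rows of sum 2 for some $b\ge C/2$, and it has $\binom{2b}b$ completions. Replacing a selected 1-row by an unselected 2-row multiplies $q^*$ by
$$4-\frac2{b+1}\ge\frac{4(C+1)}{C+2}.$$
It multiplies $q$ by $2e^{(C-1)/(2C)}$. The logarithm of the quotient of these factors is at least
$$\log2-\frac12-\frac1{C+1}+\frac1{2C}\ge\log2-\frac12-\frac1{12}>\frac1{10}.$$

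Match each 2-row with its own 1-row, and reveal the column pair by pair. Condition on the earlier pairs and on the entry of the current 2-row. The unrevealed 1-rows are exchangeable, and their number is between $3C/2$ and $3C$. At most $C$ of them are selected. If the current 2-row is unselected, then at least $C-N_3-2(N_2-1)\ge C/2$ of them are selected. So the two entries of the pair differ with probability at least $1/6$. The two ways of differing have a $q$-ratio between 2 and 4, so each has $q$-probability at least $1/30$.

By Lemma 4, the affinity for this column is at most $e^{-a_1N_2}$ for an absolute $a_1>0$. Applying Lemma 4(i) to the whole table gives

$$\mathcal A(\pi,Q)^3\le E_\pi e^{-a_1N_2}+\pi(N_2+N_3>j_1).\tag{11}$$

Now take a table with $N_2=j$, $N_3=l$ and $j+l\le C/4$. Each of its last three columns contains at least $3C/4$ 1-rows. Choose a 1-row $i$ and one of its $R-1$ ones $(i,k)$ with $k\le n-3$. Next choose a 1-row $i'$ with $T_{i'k}=0$ whose last one is in a column $k'$ different from that of $i$. There are at least $3C/2-C$ choices of $i'$. Moving the two ones to $(i,k')$ and $(i',k)$ raises $N_2$ by one and preserves $N_3$. Each resulting table arises in at most $2(j+1)d$ ways. Therefore
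$$\pi(N_2=j+1,N_3=l)\ge\frac{C\lambda}{4(j+1)}\,\pi(N_2=j,N_3=l).$$

Put $j_0=\lfloor C/8\rfloor+1$ and condition on $N_3=l<j_0$. Comparing ratios of successive probabilities shows that $N_2$ stochastically dominates a binomial variable with $j_0$ trials and odds $C\lambda/(4j_0)$. That variable has mean at least $C\lambda/8$. Hence, for an absolute $a_2\in(0,1)$,
$$E_\pi e^{-a_1N_2}\le e^{-a_2C\lambda}+\pi(N_3\ge j_0).$$
There are $C/\lambda$ rows, so Lemma 3 gives
$$\pi(N_3\ge j_0)\le\frac{(8C\lambda^2)^{j_0}}{j_0!},\qquad\pi(N_2+N_3>j_1)\le\frac{(12C\lambda)^{j_1+1}}{(j_1+1)!}.$$
For small $\lambda_0$, both bounds are at most $A\lambda^2e^{-C}$. The right side of (11) is then at most $e^{-a_2C\lambda}(1+A\lambda^2)\le e^{-a_2C\lambda/2}$. □

The second example mixes long rows with unit rows.

PROPOSITION 2. *Let $\kappa=10^{-5}$ and $\lambda\le\lambda_0$. Suppose that all column sums equal $C$, that $m_0=\lfloor\kappa d/R\rfloor$ rows have sum $R$, and that the others are unit rows. Then $\mathcal A(\pi,Q)\le e^{-ad\lambda^4}$.*

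PROOF. Fix $k\le\kappa n/8$ and any history. By Lemma 4(i), it suffices to prove that $\mathcal A(q^*,q)\le e^{-aC\lambda^4}$ for column $k$. Here $D'=D_{k+1}\ge d/2$. All choices are feasible by Lemma 1, so refinement has no effect.

At most $m_0R/4$ ones have been placed. Thus we can choose $m_1=\lceil m_0/2\rceil$ rows with residual sum greater than $R/2$. Call them *long*.

Let $x'$ arise from $x$ by replacing a unit row with a long row $i$. Then $\mathbf s-x'$ is obtained from $\mathbf s-x$ by splitting row $i$, and (7) gives
$$h(x')-h(x)\ge u_i(\beta_i-g_k)+(u_i\beta_i)^2/2.$$
For the margins $\mathbf s-x'$, a token $z$ of row $i$ satisfies $\sum_{t\ne z}\beta(t,z)=C-1=D'g_k$. Apply Lemma 1(i) with $t'$ the moved token, and sum over $t$. Since $\sum_tu(t)\le\kappa dR$, we obtain
$$\beta_i\ge g_k-32\kappa RC^2/d^2.$$
As $R/4\le u_i\le R$, it follows that $u_i(\beta_i-g_k)\ge-32\kappa\lambda^2$ and $u_i\beta_i\ge\lambda/10$. Therefore

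$$h(x')-h(x)\ge\lambda^2/400.\tag{12}$$

Form $m_1$ disjoint groups, each consisting of one long row and $R$ unit rows. Their total residual sum is at most $2\kappa d$. For one group after another, reveal whether its long row is selected and how many of its unit rows are selected. Call a group *active* if at most $C/2$ rows were selected in earlier groups.

At an active group, the unrevealed selection under $q$ is CP of size $c'\in[C/2,C]$, on rows with total residual sum at least $d/2$. By Lemma 2(i), no row of the group is selected with probability at least $1-16\lambda\ge1/2$. By (10), the probability that row $l$ alone is selected from the group is at least $w_lc'/(2d)$ times this. Thus the outcomes "the long row alone" and "one unit row alone" each have probability at least $\lambda/16$. By (8), (12) and Lemma 4(ii), the affinity at an active group is at most $e^{-a\lambda^5}$.

All groups are active unless at least $j=\lfloor C/2\rfloor+1$ of their rows are selected. By Lemma 2(i), this has $q$-probability at most $(16\kappa C)^j/j!\le e^{-2C}$. Since $m_1\ge\kappa C/(4\lambda)$, Lemma 4(i) gives, with $y=aC\lambda^4\le C$,
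$$\mathcal A(q^*,q)^3\le e^{-y}+e^{-2C}(1-e^{-y})\le e^{-y}(1+ye^{-C})\le e^{-y/2}.\qquad\square$$

PROOF OF THEOREM 1(i). One of the two terms in (1) is at least $\Lambda/2$. By (3) and the corresponding proposition, some margins have $E\bar L^{1/2}\le e^{-a\Lambda}$. Hölder's inequality gives $1=E\bar L\le(E\bar L^{1/2})^{2/3}(E\bar L^2)^{1/3}$, which is the first claim. Subadditivity of the square root gives $E(\hat\mu_N/\mu)^{1/2}\le N^{1/2}e^{-a\Lambda}$. Markov's inequality gives the second claim. □

4.2. *The matching upper bound.* Let $\epsilon\le1/20$ be a small constant. Call a state $\mathbf s$ with total $D$ *light* if each row satisfies $s_i\le1$ or $s_iC\le\epsilon D$.

LEMMA 5. *There is an absolute constant $A_1$ such that, for all sufficiently small $\epsilon$, every step from a light state with column sums at most $C$ satisfies*
$$\sum_xq^*(x)\Big(\frac{q^*(x)}{q(x)}\Big)^{26}\le\exp\Big(A_1\frac{cC^4}{D^5}\sum_is_i(s_i-1)^4\Big).$$

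PROOF. If all $s_i\le1$, then $q^*=q$. Otherwise (8) and (9) hold with $K=C$, and $\eta_i\le A\epsilon^2$. By Jensen's inequality, the left side is at most $E_qe^{27(h-E_qh)}$. By Cauchy–Schwarz and Lemma 2(ii) with $\theta=54$, this is at most
$$\Big(E_q\exp\Big(4\cdot54^2\sum_{i\in X}\eta_i^2\Big)\Big)^{1/2}\le E_q\prod_{i\in X}(1+A\eta_i^2)\le\exp\Big(A\frac cD\sum_is_i\eta_i^2\Big).$$
The last step expands the product and uses Lemma 2(i). Finally, $u_i^2(u_i+\bar u)^2\le A(u_i^4+\bar u^4)$ and $\bar u^4\le\sum_is_iu_i^4/D$. □

Given a table, *mark* row $i$ at the first time $k$ at which $S_{k,i}\ge2$ and $S_{k,i}C>\epsilon D_k$. Let $j(i)$ be its residual sum at that time, with $j(i)=0$ if it is never marked. Let $H_k$ be the set of rows marked by time $k$. We take $\lambda_0\le\epsilon/4$, so $H_1=\varnothing$.

Write $\mathbf s^H$ for the vector in which each row $i\in H$ is replaced by $s_i$ unit rows. The state $\mathbf S_k^{H_k}$ is always light. Let $\tilde q_k$ and $\tilde q_k^*$ be the sampler's law and the optimal law at this state. A choice $x$ of original rows has $\nu_k(x)=\prod_{i\in x\cap H_k}S_{k,i}$ *lifts* $\tilde x$, obtained by picking one unit row for each selected marked row. Different choices have disjoint sets of lifts. Define
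$$P_k(x)=\nu_k(x)\tilde q_k^*(\tilde x),\qquad\ell_k(x)=\frac{\tilde q^*_k(\tilde x)}{\tilde q_k(\tilde x)},\qquad M_k=g_k\sum_{i\in H_k}(S_{k,i}-1)_+.$$
These do not depend on the lift. The weight of $x$ lies between the total weight of its lifts and $e^{M_k}$ times that total. Together with (4), this gives

$$q_k(x)\ge e^{-M_k}\nu_k(x)\tilde q_k(\tilde x),\qquad M_k\le2c_k.\tag{13}$$

By (6),
$$P_k(x)=\binom{D_k}{c_k}^{-1}\Big(\prod_{i\in x}S_{k,i}\Big)\frac{p\big((\mathbf S_k-x)^{H_k},\boldsymbol\rho_{k+1}\big)}{p\big(\mathbf S_k^{H_k},\boldsymbol\rho_k\big)}.$$
Multiplying along the table, we find

$$\prod_kP_k(X_k)=\frac1{\mu J},\qquad J=\prod_{k=2}^n\frac{p(\mathbf S_k^{H_k},\boldsymbol\rho_k)}{p(\mathbf S_k^{H_{k-1}},\boldsymbol\rho_k)},\qquad1\le J\le\prod_i(5/4)^{j(i)}.\tag{14}$$

To check the bounds on $J$, suppose that some row is marked at time $k$. It was unmarked at time $k-1$, so $2C\le\epsilon D_{k-1}$ and $D_k\ge D_{k-1}/2$. Every entry $s$ of $\mathbf S_k^{H_{k-1}}$ therefore satisfies $sC\le2\epsilon D_k\le D_k/10$. So Lemma 1(iii) applies to each split needed to break up the newly marked rows.

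Set $\ell=\prod_k\ell_k(X_k)$, $M=\sum_kM_k$ and
$$Y=A_1\sum_k\frac{c_kC^4}{D_k^5}\sum_{i\notin H_k}S_{k,i}(S_{k,i}-1)^4.$$
By (13) and (14), $\bar L\le Je^M\ell$. Summing over the columns in reverse order, Lemma 5 gives
$$E_\pi\big[J^{-1}\ell^{26}e^{-Y}\big]=\sum_T\ell^{26}e^{-Y}\prod_kP_k(X_k)\le1.$$
Hölder's inequality with exponents $26$, $26$ and $13/12$ now yields

$$E\bar L^2\le\big(E_\pi e^Y\big)^{1/26}\Big(E_\pi\big[J^2e^{13M/12}\big]\Big)^{12/13}.\tag{15}$$

We bound both expectations row by row. For $B\subseteq I$, put $\omega_i(B)=\prod_{k\in B}(2r_ic_k/d)$. Expanding the product and using Lemma 3 shows that, for any coefficients $\alpha_i(B)\ge0$,

$$E_\pi\prod_i\Big(1+\sum_{B\subseteq I}\alpha_i(B)\prod_{k\in B}T_{ik}\Big)\le\exp\Big(\sum_i\sum_{B\subseteq I}\alpha_i(B)\omega_i(B)\Big).\tag{16}$$

We call $\sum_B\alpha_i(B)\omega_i(B)$ the *charge* of row $i$. If each charge is at most $A(r_i/R)\lambda^2$, then the right side of (16) is at most $e^{AC\lambda}$. For a given row, let $z_1<z_2<\cdots$ be the values of $D_k$ at the columns containing its ones. Thus $S_{k,i}\ge j$ exactly when $z_j\le D_k$.

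LEMMA 6. *If $\epsilon$ is a sufficiently small constant, then $E_\pi e^Y\le e^{A\Lambda}$.*

PROOF. We have $s(s-1)^4\le5\sum_{j=2}^sj^4$. If an unmarked row has $S_{k,i}\ge j\ge2$, then $D_k\ge\max(z_j,jC/\epsilon)$. By (5), row $i$ contributes to $Y$ at most
$$\sum_{j=2}^{r_i}10A_1\min(\xi_j,\epsilon)^4,\qquad\xi_j=jC/z_j.$$
Over all rows, the terms with $\xi_j\le100\lambda$ add up to at most $Ad\lambda^4$.

Let $b_j$ be the $j$th term if $\xi_j>100\lambda$, and zero otherwise. Choose $\epsilon$ so that $10A_1\epsilon^4\le1$. Then $b_j\le1$, and telescoping gives
$$\exp\Big(\sum_jb_j\Big)\le1+\sum_je^jb_j.$$
Each $b_j$ is a function of the set $B$ of columns containing the last $j$ ones of the row. If $b_j>0$, then $z_j<d/100$, so $B\subseteq I$. Summing over all possible sets $B$ gives an upper bound of the form required in (16).

For $v\ge100\lambda$, the $j$-sets with $\xi_j\ge v$ have total $\omega_i$-weight at most
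$$\frac1{j!}\Big(\frac{2r_ijC}{dv}\Big)^j\le\frac{r_i}R\Big(\frac{6\lambda}v\Big)^2(0.06)^{j-2}.$$
Over the values $v=2^l\cdot100\lambda$ with $l\geq0$, the sum of $\min(2v,\epsilon)^4v^{-2}$ is bounded. So the charge is at most
$$A\frac{r_i}R\lambda^2\sum_{j\ge2}e^j(0.06)^{j-2}\le A\frac{r_i}R\lambda^2.\qquad\square$$

From now on $\epsilon$ is fixed, and constants may depend on it.

LEMMA 7. *If $\lambda\le\lambda_0$, then $E_\pi[J^2e^{13M/12}]\le e^{A\Lambda}$.*

PROOF. By (13), the steps with $D_k\le d\lambda^4$ contribute at most $2d\lambda^4$ to $M$. We set these steps aside.

Consider a marked row with $j(i)=j$, and put $G=jC/\epsilon\le d/4$. It is marked at a time with $D_k<G$, so $z_1,\dots,z_j\le G$. Its remaining contribution to $M$ is at most
$$\sum_{l=2}^j\ \sum_{k:\ \max(z_l,d\lambda^4)\le D_k\le G}g_k.$$
For $y\le G$ we have $\sum_{k:\,y\le D_k\le G}g_k\le2+\log(G/y)$. Indeed, use the first inequality in (4), bound the last two terms by 1, and apply $c_l/D_l\le\log(D_l/D_{l+1})$ to the others.

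By (14), the factor that this row contributes to our bound on $J^2e^{13M/12}$ is therefore at most
$$A^j\prod_{l=2}^j\psi(z_l),\qquad\psi(z)=\min(G/z,\lambda^{-4})^{13/12}.$$
An unmarked row contributes 1. As before, we sum over $j$ and over the possible positions of the last $j$ ones, and apply (16).

On $(0,G]$ we have $\psi\ge1$ and $\int_0^G\psi\le13G\lambda^{-1/3}$. By (5), the sets of size $j\ge3$ contribute to the charge at most
$$\frac{A^j}{j!}\Big(\frac{26r_iG\lambda^{-1/3}}d\Big)^j\le\frac{r_i}R\big(A\lambda^{2/3}\big)^j.$$
The sum over $j\ge3$ is at most $A(r_i/R)\lambda^2$. For $j=2$, summing first over $z_1$ and then using (5) gives at most
$$A\Big(\frac{r_i}d\Big)^2\int_0^Gz\,(G/z)^{13/12}\,dz\le A\frac{r_i}R\lambda^2.\qquad\square$$

PROOF OF THEOREM 1(ii). Insert Lemmas 6 and 7 into (15). The statement about replications follows from Chebyshev's inequality. □

**5. Complexity analysis: exponential efficiency.** Exponential moments are affected by paths that are far too rare to matter for the variance. This leads to a much smaller threshold.

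THEOREM 2. *There are absolute constants $a,A>0$ such that the following hold for both samplers as $d\to\infty$.*

(i) *If $\max r_i=O(1)$ and $\sum c_j^2=O(d)$, then $\bar L=O(1)$ uniformly over all paths. In particular, the estimator is exponentially efficient.*

(ii) *If $RC\le a\log\log d$, the estimator is exponentially efficient along every sequence of margins in $\mathcal M(R,C,d)$.*

(iii) *If $\min(R,C)\ge A$ and $RC\ge A\log\log d$, there are margins in $\mathcal M(R,C,d)$ for which $\operatorname{Var}\bar L\to0$, but $Ee^{\theta\bar L}\to\infty$ for every $\theta>0$.*

The first two parts rest on a bound that holds on every path.

LEMMA 8. *Suppose that $\max r_i\le R$, that $0<D_*<d$, and that $Rc_k\le D_k/20$ whenever $D_k>D_*$. Then*
$$\bar L\le\exp\Big(AD_*+AR^2\sum_{k:D_k>D_*}c_k^3/D_k^2\Big).$$

PROOF. On a completed table, $\bar L=\prod_kq_k^*(X_k)/q_k(X_k)$. When $D_k>D_*$, apply (8) and (9) with $K=c_k$. Any two choices differ by at most $c_k$ replacements, so $\log(q_k^*/q_k)\le AR^2c_k^3/D_k^2$.

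Let $k_0\ge2$ be the first index with $D_{k_0}\le D_*$. Then $Rc_{k_0}\le Rc_{k_0-1}\le D_{k_0}/10$, so Lemma 1 applies at time $k_0$. The derivation of (13) is valid for any set of marked rows. Marking all rows gives
$$q_k(x)\ge e^{-2c_k}\binom{D_k}{c_k}^{-1}\prod_{i\in x}S_{k,i}.$$
By (6), the steps $k\ge k_0$ thus contribute a factor of at most
$$e^{2D_*}/p(\mathbf S_{k_0},\boldsymbol\rho_{k_0})\le(5e^2/4)^{D_*}.\qquad\square$$

For part (iii), we construct an event whose probability under the sampler is exponentially too small.

PROPOSITION 3. *There are absolute constants $R_0,a_3>0$ with the following property. If $\min(R,C)\ge R_0$ and $d\ge RC$, then some margins in $\mathcal M(R,C,d)$ have a set of tables $\mathcal E$ such that, for both samplers,*
$$\pi(\mathcal E)\ge d^{-RC},\qquad\pi(\mathcal E)\ge e^{a_3RC}Q(\mathcal E).$$

PROOF. The function $\phi(\xi)=\log(\xi+e^{-\xi})$ is nonnegative and increasing on $[0,\infty)$, and it exceeds $\log\xi$. Since $\int_1^\infty\xi^{-2}\log\xi\,d\xi=1$, we can fix $\xi_0>2$ and $b>0$ such that

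$$\int_1^{\xi_0/2}\phi(\xi)\xi^{-2}\,d\xi=1+2b.\tag{17}$$

Let $\kappa\le1/\xi_0$ be a small constant, and put $\tau=\kappa+1/R+1/C$. Implied constants below depend only on $\xi_0$.

Take $m_0=\lfloor\kappa C\rfloor$ *long* rows of sum $R$, and let all other rows be unit rows. Take $F$ unit columns, where $F\equiv d\pmod C$ and $RC/\xi_0\le F<RC/\xi_0+C$. Let the other $n_0$ columns have sum $C$. Since $m_0R\le F$, the long rows can always be finished in the unit columns. Hence there are no dead ends, and the two samplers coincide.

Let $\mathcal E$ be the event that the long rows avoid the first $n_0$ columns. Every assignment with this property is simple, so
$$\pi(\mathcal E)\ge\prod_{k\le n_0}\frac{\binom{D_k-m_0R}C}{\binom{D_k}C}=\frac{\binom F{m_0R}}{\binom d{m_0R}}\ge d^{-RC}.$$
Let $Z_k$ be the value of $e_C$ at $D_k-m_0R$ weights equal to 1 and $m_0$ weights equal to $w=Re^{\gamma}$, where $\gamma=g_k(R-1)$. Then $Q(\mathcal E)=\prod_{k\le n_0}\binom{D_k-m_0R}C/Z_k$, and therefore

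$$\frac{\pi(\mathcal E)}{Q(\mathcal E)}\ge\prod_{k\le n_0}Z_k\Big/\binom{D_k}C.\tag{18}$$

Fix $k\le n_0$ and put $\xi=\xi_k=RC/D_k\le\xi_0$. From $g_k=(C-1)(D_{k+1}-F)/D_{k+1}^2$ we get
$$0\le\gamma\le\xi_0,\qquad\gamma=\xi-\xi^2/\xi_0+O(\tau\xi).$$
We pass from $\binom{D_k}C=e_C(1,\dots,1)$ to $Z_k$ in $m_0$ steps. Each step replaces $R$ weights equal to 1 by one weight $w$. In such a step, let $e'_j$ be the elementary symmetric polynomials of the untouched weights, and put $z=e'_{C-1}/e'_C$. Log-concavity of $(e'_j)$ gives $e'_{C-j}\le z^je'_C$. The step thus multiplies $e_C$ by
$$\frac{e'_C+we'_{C-1}}{\sum_j\binom Rje'_{C-j}}\ge\frac{1+wz}{(1+z)^R}\ge e^{\Psi(Rz,\gamma)},\qquad\Psi(y,\gamma)=\log(1+ye^\gamma)-y.$$
By (10),
$$\frac C{D_k+m_0w}\le z\le\frac C{D_k-m_0R-C},$$
so $Rz=\xi+O(\tau\xi^2)$. Both partial derivatives of $\Psi$ are $O(\xi)$ when its arguments are nonnegative and $O(\xi)$. Consequently,
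$$\Psi(Rz,\gamma)=\Psi(\xi,\xi-\xi^2/\xi_0)+O(\tau\xi^2)\ge\phi(\xi)-\xi^2/\xi_0-O(\tau\xi^2).$$

The numbers $D_k$ for $k\le n_0$ are $F+C,F+2C,\dots,d$. Comparison with integrals gives $\sum_k\xi_k^2\le R^2C/F\le R\xi_0$. For $R\ge2\xi_0$ it also gives, by (17),
$$\sum_k\phi(\xi_k)\ge R\int_{RC/d}^{RC/(F+C)}\phi(\xi)\xi^{-2}\,d\xi\ge R(1+2b).$$
So the logarithm of the right side of (18) is at least $m_0R(2b-O(\tau))$. If we take $\kappa$ small and then $R_0$ large, this is at least $b\kappa RC/2$. □

PROOF OF THEOREM 2. For (i), let $\max r_i\le R$ and $\sum c_j^2\le Bd$, with $R$ and $B$ fixed. Deleting a largest column cannot increase the ratio $\sum c_j^2/\sum c_j$, as in Lemma 3 of Blanchet (2009). Hence $\sum_{j\ge k}c_j^2\le BD_k$ and $c_k\le(BD_k)^{1/2}$. Lemma 8 applies with $D_*=400R^2B$. The indices with $2^l\le D_k<2^{l+1}$ contribute at most $(2^{l+1}B)^{3/2}4^{-l}$ to $\sum c_k^3/D_k^2$. This is summable in $l$.

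For (ii), Lemma 8 with $D_*=20RC$, together with (5), gives $\bar L\le e^{ARC}$. If $a$ is small, this is at most $(\log d)^{1/2}$. By Theorem 1(ii), $P(\bar L>2)\le e^{A\Lambda}-1\le d^{-1/2}$ for large $d$. Thus $Ee^{\bar L}\le e^2+o(1)$.

For (iii), replace each of $R$ and $C$ by its minimum with $\lfloor(\log d)^{1/2}\rfloor$. For large $d$ the hypotheses still hold, and now $RC\le\log d$. Take the margins of Proposition 3. Theorem 1(ii) shows that $\operatorname{Var}\bar L\to0$. If $A$ is large, then
$$y=E(\bar L\mid\mathcal E)=\pi(\mathcal E)/Q(\mathcal E)\ge(\log d)^3.$$
By Jensen's inequality,
$$Ee^{\theta\bar L}\ge Q(\mathcal E)e^{\theta y}\ge e^{-(\log d)^2}\,\frac{e^{\theta y}}y\longrightarrow\infty.\qquad\square$$

Taking $C$ constant and $R$ of order $\log\log d$ gives the example announced in the Introduction. Its margins meet every hypothesis of Theorem 2(ii) of Blanchet (2009), except that a bounded number of row sums grow like $\log\log d$. The obstruction concerns exponential moments only. Wherever Theorem 1 gives strong efficiency, a median of sample means still attains confidence $1-\delta$ with $O(\varepsilon^{-2}\log\delta^{-1})$ replications.

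## REFERENCES

ADAMCZAK, R. and POLACZYK, B. (2023). Concentration inequalities for some negatively dependent binary random variables. *ALEA Lat. Am. J. Probab. Math. Stat.* **20**.

BAYATI, M., KIM, J. H. and SABERI, A. (2010). A sequential algorithm for generating random graphs. *Algorithmica* **58** 860–910.

BEZÁKOVÁ, I., SINCLAIR, A., ŠTEFANKOVIČ, D. and VIGODA, E. (2012). Negative examples for sequential importance sampling of binary contingency tables. *Algorithmica* **64** 606–620.

BLANCHET, J. H. (2009). Efficient importance sampling for binary contingency tables. *Ann. Appl. Probab.* **19** 949–982.

BLANCHET, J. and STAUFFER, A. (2013). Characterizing optimal sampling of binary contingency tables via the configuration model. *Random Structures Algorithms* **42** 159–184.

BORCEA, J., BRÄNDÉN, P. and LIGGETT, T. M. (2009). Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.* **22** 521–567.

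CHEN, Y., DIACONIS, P., HOLMES, S. P. and LIU, J. S. (2005). Sequential Monte Carlo methods for statistical analysis of tables. *J. Amer. Statist. Assoc.* **100** 109–120.

EFRON, B. (1965). Increasing properties of Pólya frequency functions. *Ann. Math. Statist.* **36** 272–279.

GREENHILL, C., MCKAY, B. D. and WANG, X. (2006). Asymptotic enumeration of sparse 0–1 matrices with irregular row and column sums. *J. Combin. Theory Ser. A* **113** 291–324.

HARRISON, M. T. and MILLER, J. W. (2013). Importance sampling for weighted binary random matrices with specified margins. Preprint, arXiv:1301.3928.

KRYVEN, I., VERSENDAAL, R. and DE VRIES, M. (2026). Unified framework for asymptotically uniform iterative construction of generalised random graphs with local constraints. Preprint, arXiv:2608.07239.

LIEBENAU, A. and WORMALD, N. (2023). Asymptotic enumeration of digraphs and bipartite graphs by degree sequence. *Random Structures Algorithms* **62** 259–286.

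MCKAY, B. D. (1984). Asymptotics for 0–1 matrices with prescribed line sums. In *Enumeration and Design* 225–238. Academic Press, Toronto.

PEMANTLE, R. and PERES, Y. (2014). Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. *Combin. Probab. Comput.* **23** 140–160.
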